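\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{myassump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{myremark}{Remark}[section]

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dh}{\widehat{\mathsf{D}}}
\newcommand{\Dt}{\widetilde{\mathsf{D}}}
\newcommand{\ImD}{\operatorname{Im}(\mathsf{D})}

\title{A Short Convergence Proof for Plug-and-Play Proximal Gradient Descent Under Prior Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Li and Tang on plug-and-play proximal gradient descent (PnP-PGD) with a mismatched denoiser. At each step the objective is a difference $H-R$, where the new iterate nearly minimizes $H$ and the old iterate exactly minimizes $R$. One Taylor estimate for each function gives the theorem. The lemmas of the earlier proofs are not needed, and the step length is never estimated. The bound also improves: the factor $16/(1-L_f)$, later amended to $16/(1-\lambda L_f)$, becomes $8$. The results for the target denoiser and for equivariant PnP follow from the same argument.
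\end{abstract}

\section{Introduction}

A linear inverse problem asks for a signal $x\in\Rn$ given data $y=Ax+e$, where the matrix $A$ is known and the noise $e$ is not. The variational approach is to solve
\begin{equation}\label{eq:obj}
\min_{x\in\Rn}\ F(x):=\lambda f(x)+\phi(x),
\end{equation}
where $f$ penalizes disagreement with the data, $\phi$ encodes the prior, and $\lambda>0$ balances the two. Proximal gradient descent (PGD) with unit stepsize treats the two terms in turn:
\begin{equation}\label{eq:PGD}\tag{PGD}
z_k=x_{k-1}-\lambda\nabla f(x_{k-1}),\qquad
x_k=\mathsf{prox}_\phi(z_k):=\operatorname*{arg\,min}_u\Big\{\tfrac12\|u-z_k\|^2+\phi(u)\Big\}.
\end{equation}
Plug-and-play (PnP) methods perform the second step with a denoiser. If the denoiser was trained on the wrong distribution, that step is inexact, and we ask how small $\nabla F(x_k)$ still becomes.

\section{Theory}

\begin{table}[t]
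\centering
\begin{tabular}{llc}
\toprule
\textbf{Work} & \textbf{Route of the proof} & \textbf{Factor of $F(x_0)-F^*$}\\
\midrule
\citet[Theorem 2.1]{xu2026new} & SD, PR, GL & $16/(1-L_f)$\\
\citet[Theorem 3.1]{xu2026domain} & SD, PR, GL & $16/(1-\lambda L_f)$\\
Theorem~\ref{thm:main} & $F=H-R$, one Taylor estimate each & $8$\\
\bottomrule
\end{tabular}
\caption{Stationarity bounds for PnP-PGD under mismatch. SD is a sufficient-decrease lemma in terms of the step length, PR is a proximal-residual lemma, and GL is a bound on the gradient by the step length.}
\label{tab:compare}
\end{table}

\citet{xu2026new} bounded the average of $\|\nabla F(x_k)\|^2$ under prior mismatch, using the proximal denoisers of \citet{hurault2022proximal} and the error model of \citet{schmidt2011convergence}. Their proof has three stages. A majorizing model gives a decrease of $F$ in terms of $\|x_k-x_{k-1}\|^2$. A computation of the Hessian of $\phi$ controls the residual of the proximal step. Finally, $\nabla F(x_k)$ is bounded by the step length and this residual. Their later paper \citep{xu2026domain} covers more general proximal denoisers and is built on the same two lemmas (Table~\ref{tab:compare}). We know of no other proof of the theorem.

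The tools we use instead are classical. The closest argument is that of \citet[proof of Proposition 2.1]{mairal2013}, who treats exact majorization-minimization and bounds the gradient of the surrogate error by its value. Our inequality~\eqref{eq:R} is his device, which \citet{li2023block} also use for block methods. The view of PGD as a difference-of-convex algorithm is known as well \citep{rotaru2025}, and rates for that algorithm with exact steps are given by \citet{abbas2021} and \citet{gratton2026}. Our inequality~\eqref{eq:H} is an explicit form of the duality between strong convexity and smoothness; for the conjugate description of $\phi$ behind it, see \citet{hurault2023unconstrained}. What we add is the following.
\begin{itemize}
\item We prove the mismatch theorem directly from these two inequalities, with no step-length estimates and no curvature bounds for $\phi$.
\item The constants are smaller and do not depend on $\lambda L_f$. The endpoint $\lambda L_f=1$ is allowed, and $f$ and $\phi$ may both be nonconvex.
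\item One argument covers the mismatched, target and equivariant denoisers, which \citet{xu2026new} treat in three separate proofs.
\end{itemize}

\subsection{PnP-PGD with Mismatched Denoiser}

The noise level $\sigma>0$ is fixed, so we write $\D,g,\phi,F$ for the objects called $\D_\sigma,g_\sigma,\phi_\sigma,F_{\lambda,\sigma}$ by \citet{xu2026new}. The minimum mean squared error (MMSE) denoiser of a target density $p$ is
\begin{equation}\label{eq:MMSE}
\D(v)=\frac{\int u\,e^{-\|v-u\|^2/(2\sigma^2)}\,p(u)\,du}{\int e^{-\|v-u\|^2/(2\sigma^2)}\,p(u)\,du}.
\end{equation}
Under prior mismatch we only have the denoiser $\Dh$ of some other density, and we run
\begin{equation}\label{eq:PnP}\tag{PnP-PGD}
z_k=x_{k-1}-\lambda\nabla f(x_{k-1}),\qquad x_k=\Dh(z_k),\qquad k\ge1.
\end{equation}
Formula~\eqref{eq:MMSE} is used only for the equivariant result. Elsewhere $\D$ and $\Dh$ can be any maps that satisfy the assumptions below.

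\subsection{Theoretical Analysis}

The five assumptions of this subsection are implied by Assumptions 2.1--2.5 of \citet{xu2026new}.

\begin{myassump}\label{as:f}
The function $f:\Rn\to\mathbb R$ is differentiable, and $\nabla f$ is $L_f$-Lipschitz.
\end{myassump}

\begin{myassump}\label{as:g}
On an open convex set $\X\subseteq\Rn$ we have $\D=\mathrm{Id}-\nabla g$, where $g\in\mathcal C^2(\X)$ and $\nabla g$ is $L$-Lipschitz for some $L<1$.
\end{myassump}

Put $\ImD=\D(\X)$. The next proposition defines the regularizer in~\eqref{eq:obj} and gives a meaning to $\nabla F$. We recall its proof in Section~\ref{sec:warm}.

\begin{myprop}[{part of \citealp[Proposition 3.1]{hurault2022proximal}}]\label{prop:phi}
Under Assumption~\ref{as:g}, $\D$ is injective on $\X$ and $\ImD$ is open. Define $\phi=+\infty$ outside $\ImD$, and
\begin{equation}\label{eq:phi}
\phi(\D(w))=g(w)-\tfrac12\|w-\D(w)\|^2,\qquad w\in\X.
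\end{equation}
Then $\phi$ is $\mathcal C^1$ on $\ImD$, and $\nabla\phi(\D(w))=w-\D(w)$.
\end{myprop}

\begin{myassump}\label{as:low}
The objective $F=\lambda f+\phi$ has a finite lower bound $F^*$.
\end{myassump}
\citet{xu2026new} obtain $F^*$ from lower bounds on $f$ and $g$. We need only $F^*$ itself.

\begin{myassump}\label{as:range}
The outputs $x_k=\Dh(z_k)$, $k\ge1$, lie in $\ImD$.
\end{myassump}

\begin{myassump}\label{as:eps}
For each $k\ge1$, the point $x_k$ solves the target proximal problem to within $\epsilon_k\geq0$:
\[
\tfrac12\|x_k-z_k\|^2+\phi(x_k)\le\min_u\Big\{\tfrac12\|u-z_k\|^2+\phi(u)\Big\}+\epsilon_k .
\]
\end{myassump}
This assumption entails $z_k\in\X$, because the first-order condition at a minimizer $u=\D(w)$ reads $w=z_k$. We can now state the main theorem.

\begin{mythm}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:eps} hold and let $\lambda L_f\le1$. For every $t\ge1$, the iterates of \eqref{eq:PnP} satisfy
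\begin{equation}\label{eq:main}
\min_{1\le k\le t}\|\nabla F(x_k)\|^2\le\frac1t\sum_{k=1}^t\|\nabla F(x_k)\|^2
\le\frac8t\big(F(x_0)-F^*\big)+\frac1t\Big(8+\frac4{1-L}\Big)\sum_{k=1}^t\epsilon_k .
\end{equation}
If $\sum_k\epsilon_k<\infty$, then $\|\nabla F(x_k)\|\to0$.
\end{mythm}

\begin{myremark}[Comparison with the original statement]
Theorem 2.1 of \citet{xu2026new} assumes $\lambda L_f<1$ and has $16/(1-L_f)$ in both places where \eqref{eq:main} has $8$. Thus \eqref{eq:main} implies it as printed whenever $L_f<1$.

For $L_f\ge1$ the printed constant is undefined or negative, and the bound cannot be read literally. For example, take $n=1$ and $p=\mathcal N(0,\sigma^2)$, so that $\D(v)=v/2$, $g(v)=v^2/4$ and $\phi(x)=x^2/2$. With $\Dh=\D$, $\epsilon_k=0$, $f(x)=x^2$, $\lambda=1/4$, $F^*=0$ and $x_0=1$, the printed upper bound is $-12/t$. The cause is a factor $\lambda$ dropped in their Lemma 3.1. The intended constant is $16/(1-\lambda L_f)$, as in \citet{xu2026domain}, and \eqref{eq:main} implies that version for all $\lambda L_f<1$.
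\end{myremark}

Without mismatch the error terms disappear. This gives Theorem 2.2 of \citet{xu2026new}, with $8$ in place of $8/(1-L_f)$.

\begin{mythm}\label{thm:target}
Let Assumptions~\ref{as:f}--\ref{as:low} hold and let $\lambda L_f\le1$. If \eqref{eq:PnP} is run with the target denoiser $\D:\X\to\Rn$, then \eqref{eq:main} holds with all $\epsilon_k=0$.
\end{mythm}

\subsection{Equivariant PnP-PGD with Mismatched Denoiser}

Equivariant PnP averages the mismatched denoiser over symmetries of the target prior. Let $T:u\mapsto Uu+c$ be a random affine map with $U$ orthogonal, drawn for instance from the Haar measure of a compact group. Define the bias and the averaged denoiser by
\[
\mathcal E=\Dh-\D,\qquad \Dt(z)=\E\big[T^{-1}\Dh(Tz)\big].
\]

\begin{myassump}\label{as:inv}
The target denoiser is given by~\eqref{eq:MMSE}. Every realization of $T$ satisfies $p\circ T=p$ almost everywhere, and $\E\|\mathcal E(Tz)\|^2<\infty$ for all $z$.
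\end{myassump}
The moment condition is automatic for a compact group and continuous denoisers. For a random vector $V$ we write $\operatorname{Var}(V)=\E\|V-\E V\|^2$.

\begin{mythm}\label{thm:equi}
Let $\lambda L_f\le1$ and use $\Dt$ in place of $\Dh$ in \eqref{eq:PnP}. If Assumptions~\ref{as:f}--\ref{as:eps} hold for this run with tolerances $\tilde\epsilon_k$, then \eqref{eq:main} holds with $\epsilon_k=\tilde\epsilon_k$. If Assumption~\ref{as:inv} also holds, one may take
\begin{equation}\label{eq:gain}
\tilde\epsilon_k=\hat\epsilon_k-\kappa\operatorname{Var}\big(U^{-1}\mathcal E(Tz_k)\big),
\qquad\text{where}\quad
\hat\epsilon_k=\kappa\,\E\|\mathcal E(Tz_k)\|^2,\quad \kappa=\frac1{2(1-L)}.
\end{equation}
Hence $\tilde\epsilon_k<\hat\epsilon_k$ whenever the bias is anisotropic at $z_k$, meaning that $U^{-1}\mathcal E(Tz_k)$ is not almost surely constant.
\end{mythm}

This is Theorem 2.3 of \citet{xu2026new} with the constants of~\eqref{eq:main}. They take the tolerance to be proportional to the squared bias and leave the proportionality constant implicit; here it is $\kappa$.

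\section{Proofs}

\subsection{Warm-up}\label{sec:warm}

We use Taylor's estimate: if $\nabla\psi$ is $\beta$-Lipschitz on a convex set containing $u$ and $v$, then
\[
\big|\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle\big|\le\tfrac\beta2\|v-u\|^2 .
\]

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
On $\X$ we have $\|\D(u)-\D(v)\|\ge(1-L)\|u-v\|$, and the Jacobian $J=I-\nabla^2g(w)$ is symmetric and invertible. So $\D$ is a $\mathcal C^1$ diffeomorphism onto an open set. Differentiating $\phi(\D(w))=g(w)-\frac12\|\nabla g(w)\|^2$ gives $J\,\nabla\phi(\D(w))=J\,\nabla g(w)$, and we cancel $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We may assume $F(x_0)<\infty$. Otherwise \eqref{eq:main} is trivial, and for the limit we start from $x_1$. Fix $k\geq1$ and write $x=x_{k-1}$, $z=z_k$ and $x^+=x_k=\D(w)$, with $w\in\X$. Then
\[
F=H-R,\qquad H(u)=\tfrac12\|u-z\|^2+\phi(u),\qquad R(u)=\tfrac12\|u-z\|^2-\lambda f(u).
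\]

\emph{The new iterate nearly minimizes $H$.} Substitute \eqref{eq:phi} into $H$, expand the square of $z-x^+=(z-w)+\nabla g(w)$, and apply Taylor's estimate to $g$:
\begin{equation}\label{eq:H}
H(x^+)=g(w)+\langle\nabla g(w),z-w\rangle+\tfrac12\|z-w\|^2\ \ge\ g(z)+\tfrac{1-L}2\|w-z\|^2 .
\end{equation}
Here $g(z)=H(\D(z))$ and $w-z=\nabla H(x^+)$, so Assumption~\ref{as:eps} gives $\|\nabla H(x^+)\|^2\le2\epsilon_k/(1-L)$.

\emph{The old iterate minimizes $R$.} Since $\lambda\nabla f$ is $1$-Lipschitz, $R$ is convex and $\nabla R$ is $2$-Lipschitz. Also $\nabla R(x)=0$, by the definition of $z$. Minimality of $x$ and Taylor's estimate give
\begin{equation}\label{eq:R}
R(x)\le R\big(x^+-\tfrac12\nabla R(x^+)\big)\le R(x^+)-\tfrac14\|\nabla R(x^+)\|^2 .
\end{equation}

By Assumption~\ref{as:eps}, $H(x^+)\le H(x)+\epsilon_k$, that is, $R(x^+)-R(x)\le F(x)-F(x^+)+\epsilon_k$. Therefore
\[
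\|\nabla F(x_k)\|^2\le2\|\nabla R(x^+)\|^2+2\|\nabla H(x^+)\|^2
\le8\big(F(x_{k-1})-F(x_k)+\epsilon_k\big)+\frac{4\epsilon_k}{1-L}.
\]
Summing over $k=1,\dots,t$ and using $F(x_t)\ge F^*$ proves \eqref{eq:main}. If $\sum_k\epsilon_k<\infty$, then $\sum_k\|\nabla F(x_k)\|^2$ converges, so its terms tend to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:target}}\label{sec:target}

\begin{proof}
The computation \eqref{eq:H} is valid at every point $\D(w)$ of $\ImD$, with equality at $w=z$. Hence $\min H=H(\D(z))=g(z)$. So $\D$ satisfies Assumptions~\ref{as:range} and~\ref{as:eps} with $\epsilon_k=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equi}}

\begin{proof}
The first claim is Theorem~\ref{thm:main} applied to $\Dt$. For the second we use the variance decomposition of \citet{xu2026new} and the bound on the tolerance by the squared bias in \citet[Eq.~(26)]{xu2026domain}. We verify both.

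Keep the notation of Section~\ref{sec:proof} and put $b=x^+-\D(z)$. Changing variables by $T$ in \eqref{eq:MMSE} gives $\D(Tz)=T\D(z)$. Thus $b=\E[U^{-1}\mathcal E(Tz)]$, and since $U$ is orthogonal,
\[
\|b\|^2=\E\|\mathcal E(Tz)\|^2-\operatorname{Var}\big(U^{-1}\mathcal E(Tz)\big).
\]
So the tolerance in \eqref{eq:gain} equals $\kappa\|b\|^2$. To see that it is admissible, put $d=w-z$, so that $\nabla g(z)-\nabla g(w)=b-d$. Recall from Section~\ref{sec:target} that $\min H=g(z)$. The equality in \eqref{eq:H} and Taylor's estimate for $g$ at $z$ give
\[
H(x^+)-\min H\le\langle b-d,d\rangle+\tfrac{1+L}2\|d\|^2
=\langle b,d\rangle-\tfrac{1-L}2\|d\|^2\le\kappa\|b\|^2.\qedhere
\]
\end{proof}

\end{document}
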